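# BEST POSSIBLE BOUNDED BANDWIDTH FUNCTIONS FOR HAZARD RATES THAT VANISH AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth hazard rate bounded away from zero, square root law bandwidths give a nonnegative kernel estimator with mean square error of order $n^{-8/9}$. We find the best that any bounded bandwidth function can do when the hazard starts from zero. Let the kernel be symmetric, log-concave, continuous, compactly supported and smooth near its centre, and let the hazard be $x^p$ times a regular positive factor, $p>0$. Over all nonrandom bandwidth functions bounded by a fixed constant, the smallest mean integrated square error on $[0,T]$ is asymptotic to an explicit multiple of $n^{-(4p+2)/(5p+2)}$. For increasing Weibull hazards, $n^{-8/9}$ is therefore attainable in this class exactly when the shape parameter is at most $3/2$. We identify the optimal bandwidth law, which is not the square root law, and attain the bound with an independent pilot. Right censoring is allowed.

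*Key words and phrases.* Hazard rate estimation, lower bound, mean integrated square error, square root law, variable bandwidth.

## 1. Introduction.

Consider $n$ independent lifetimes with hazard rate $\lambda$, possibly subject to independent right censoring. Let $X_{(1)}\le\dots\le X_{(n)}$ be the observed times, and let $d_{(i)}$ indicate that $X_{(i)}$ is uncensored. With $K_b(x)=b^{-1}K(x/b)$, the variable bandwidth version of the estimator of Watson and Leadbetter (1964) is

$$\hat\lambda(x)=\sum_{i=1}^n w_iK_{b_i}(x-X_{(i)}),\qquad w_i=\frac{d_{(i)}}{n-i+1}. \tag{1}$$

It is called *ideal* if $b_i=b(X_{(i)})$ for a nonrandom function $b$, which may depend on $n$ and on the true distribution. Following Abramson (1982) and Hall and Marron (1988), Bagkavos and Patil (2009) take $b=h\lambda^{-1/2}$ and obtain, for complete data, bias of order $h^4$ and mean square error of order $n^{-8/9}$. Nielsen (2003) also studies variable bandwidth hazard estimators.

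In density estimation the square root law is known to be disturbed by the tails; see Terrell and Scott (1992) and Hall (1992). McKay (1993) and Hall, Hu and Marron (1995) repair it by clipping or truncation. Jones, McKay and Hu (1994) reduce the bias to order $h^6$, and Giné and Sang (2010) prove uniform rates for the resulting adaptive estimators. These improvements are established where the density is bounded away from zero. The unrestricted optimisation of the bandwidths is studied by Sain and Scott (1996), and its difficulty by Devroye and Lugosi (2000).

Bagkavos and Patil set the tail problem aside because a hazard is estimated on a finite interval $(0,T)$, on which they assume it to be bounded away from zero. This excludes every increasing Weibull or gamma hazard, the lognormal hazard, and the $\chi^2_{12}$ hazard of their own numerical study. We ask whether some other bandwidth function can restore their rate in such cases. We know of no earlier lower bound for this problem that covers all bounded bandwidth functions.

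The obstruction is as follows. Up to an affine function, the second primitive of the bias is roughly a multiple of $b^2\lambda$. So the bias is small only if $b^2\lambda$ is nearly affine. Such an affine term has to be generated by kernels that cross the origin, and these lift the estimate to a positive height where the hazard is nearly zero.

Section 2 turns this into a lower bound. Section 3 shows that the bound is exact, constant included, when $\lambda$ has a zero of order $p$. Section 4 treats data-driven bandwidths, and Section 5 gives examples. The lemmas are proved in the appendix.

## 2. Ideal bandwidth functions and a lower bound.

Fix $T,D>0$ and put $T_1=T+D$. Let $\mathcal B_D$ be the class of all Borel functions $b:(0,\infty)\to(0,D]$. Write $\tilde\lambda_n(\cdot|b)$ for the corresponding ideal estimator, $\|\cdot\|$ for the norm of $L^2[0,T]$, and
$$\mathrm{MISE}(b)=\mathbb E\|\tilde\lambda_n(\cdot|b)-\lambda\|^2.$$
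Let $y(x)=\mathrm P(X_1\ge x)$, let $\Lambda$ be the cumulative hazard, and let $\Lambda_n$ be its Nelson–Aalen estimator, which puts mass $w_i$ at $X_{(i)}$.

Denote by $\mathcal A$ the algebra of smooth functions $F$ on $(0,T_1]$ such that $(x\,d/dx)^jF$ is bounded for each $j\ge0$. It contains $C^\infty[0,T_1]$ and the positive powers of $x$. We use the following conditions.

**A.1** $K$ is a continuous, symmetric, log-concave probability density, vanishing outside $[-1,1]$ and infinitely differentiable near $0$.

**A.2** $\lambda$ is continuous on $[0,T_1]$, positive on $(0,T_1]$ and nondecreasing near $0$, with $\lambda(0)=0$. Also $y$ is continuous and $y(T_1)>0$.

**A.3** $\lambda(x)=x^pg(x)$, where $p>0$ and $g\in\mathcal A$ is continuous and positive on $[0,T_1]$.

The Epanechnikov and biweight kernels satisfy A.1. Let $Z$ have density $K$, and put $\mu_j=\mathbb EZ^j$ and $R(K)=\int K^2$. Define

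$$H(x)=\frac{1}{K_D(0)}\Big\{x-\int_0^x(x-t)K_D(t)\,dt\Big\}=\frac1{K_D(0)}\int_0^x\Big\{\frac12+\mathrm P(DZ>t)\Big\}dt, \tag{2}$$

so that $Dx/\{2K(0)\}\le H(x)\le Dx/K(0)$. Further set

$$q=\frac{\lambda^{3/2}}{yH^{1/2}},\qquad Q=\int_0^Tq,\qquad V=R(K)\Big(\frac{\mu_2}2\Big)^{1/2}Q,$$

$$\Psi(A)=\int_0^T\{A-\lambda(x)\}_+^2\,dx,\qquad M_n=\min_{A>0}\Big\{\Psi(A)+\frac{V}{n\sqrt A}\Big\}. \tag{3}$$

Under A.2, $\Psi$ increases continuously and strictly from $0$ to $\infty$. Hence $M_n\to0$ and $nM_n\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 2.1.** *Under A.1 and A.2, as $n\to\infty$,*

*(i)* $\displaystyle\inf_{b\in\mathcal B_D}\mathrm{MISE}(b)\ge\{1+o(1)\}M_n$;

*(ii)* $\displaystyle\inf_{b\in\mathcal B_D}\ \sup_{0<x<T}\mathbb E\{\tilde\lambda_n(x|b)-\lambda(x)\}^2\ge c\,n^{-4/5}$.

*Proof.* Put $k_u=K_{b(u)}(\cdot-u)$ and

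$$m_b=\int_0^{T_1}k_u\lambda(u)\,du,\qquad \mathcal V(b)=\frac1n\int_0^{T_1}\|k_u\|^2\frac{\lambda(u)}{y(u)}\,du,\qquad \mathcal R(b)=\|m_b-\lambda\|^2+\mathcal V(b).$$

By Lemma A.1, $\mathrm{MISE}(b)=\{1+o(1)\}\mathcal R(b)$ uniformly in $b$. We apply Lemma A.3 to the image $\pi$ of $\lambda(u)\,du$ on $(0,T_1]$ under $u\mapsto(u,b(u))$. For this measure, $m=m_b$ and $\zeta=0$.

(i) It suffices to consider sequences $b=b_n$ with $\mathcal R(b)\le2M_n$. Define $A$ by
$$\Psi(A)=\|m_b-\lambda\|^2+n^{-1}.$$
Then $A\to0$. Fix $\eta\in(0,T/4)$ and let $\Theta\ge0$ be the function of Lemma A.2. Lemma A.3 gives, uniformly in $x\in[0,T]$,

$$\int_\eta^T\Theta(x;u,b(u))\lambda(u)\,du\le A\{H(x)+o(1)\},\qquad \int_\eta^Tb^2=O(A). \tag{4}$$

Let $\Gamma=\{u\in[2\eta,T-2\eta]:b(u)\le A^{1/4}\}$. By the second bound in (4), $\Gamma$ omits a part of $[2\eta,T-2\eta]$ of measure $O(A^{1/2})$. For $u\in\Gamma$ and large $n$, the window of $k_u$ lies in $[\eta,T-\eta]$, so $\|k_u\|^2=R(K)/b(u)$. Moreover, by Lemma A.2, $\Theta(\cdot;u,b(u))$ is supported in that window and has integral $\mu_2b(u)^2/2$.

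Multiply the first bound in (4) by $q/H$, which is continuous and positive on $[\eta,T-\eta]$, and integrate over that interval. This gives

$$\frac{\mu_2}2\int_\Gamma\frac qH\,b^2\lambda\le\{1+o(1)\}AQ.$$

In terms of $t=b\,\{2AH/(\mu_2\lambda)\}^{-1/2}$, this says $\int_\Gamma qt^2\le Q+o(1)$. The function $\omega(t)=1/t+t^2/2-3/2$ is nonnegative and convex on $(0,\infty)$, and vanishes only at $t=1$. Therefore

$$\frac{n\sqrt A}{V}\,\mathcal V(b)\ \ge\ \frac1Q\int_\Gamma\frac qt\ \ge\ \frac3{2Q}\int_{2\eta}^{T-2\eta}q-\frac12+\frac1Q\int_\Gamma q\,\omega(t)-o(1). \tag{5}$$

Since $\eta$ is arbitrary, $\mathcal V(b)\ge\{1-o(1)\}V/(n\sqrt A)$. Hence

$$\mathcal R(b)\ge\Psi(A)-\frac1n+\{1-o(1)\}\frac V{n\sqrt A}\ge\{1-o(1)\}M_n. \tag{6}$$

(ii) Let $\varepsilon^2$ be the supremum in (ii), which we may assume finite. By Lemma A.1, for large $n$ we have $\mathcal R(b)\le2T\varepsilon^2$ and $m_b\le2(\lambda+\varepsilon)$ on $(0,T)$. Letting $\delta\to0$ in Lemma A.3(b) gives $\int_{T/3}^Tb^2\le C\varepsilon$.

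So $b\le C\varepsilon^{1/2}$ on at least half of $[T/3,2T/3]$, an interval on which $\|k_u\|^2\ge c/b(u)$. Thus $2T\varepsilon^2\ge\mathcal V(b)\ge c/(n\varepsilon^{1/2})$, which proves (ii). □

**Remark 2.1.** Shrinking bandwidths are limited further. Suppose that A.3 also holds and that $\sup b\le D_n\le D$. Put $\varepsilon^2=\mathrm{MISE}(b)+n^{-1}$, which we may assume small. Apply Lemma A.3(b),(c) with $D_n$ in place of $D$ and with $\Psi(A)=2\varepsilon^2$. Then $A\asymp\varepsilon^{2p/(2p+1)}$ and $A\sqrt\delta\asymp\varepsilon$, so
$$\int_{T/3}^Tb^2\le C\big(D_n\varepsilon^{2p/(2p+1)}+\varepsilon\big).$$
The last step of the proof of (ii) now yields

$$\mathrm{MISE}(b)\ge c\min\Big\{n^{-4/5},\ \big(n\sqrt{D_n}\big)^{-(4p+2)/(5p+2)}\Big\}.$$

In particular, if $\sup b=O(n^{-2/(10p+5)})$, the rate $n^{-4/5}$ cannot be improved.

## 3. The best bandwidth function.

We now show that the bound in Theorem 2.1(i) is attained at a zero of order $p$. Put

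$$r=\frac{4p+2}{5p+2},\qquad A_n=\Big\{\frac{(p+1)\,g(0)^{1/p}\,V}{4pn}\Big\}^{2(1-r)}.$$

**Theorem 3.1.** *Under A.1–A.3, as $n\to\infty$,*

$$\inf_{b\in\mathcal B_D}\mathrm{MISE}(b)\ \sim\ M_n\ \sim\ \frac1r\Big\{\frac{4p}{(p+1)\,g(0)^{1/p}}\Big\}^{1-r}\Big(\frac Vn\Big)^{r}. \tag{7}$$

*If $b_n\in\mathcal B_D$ and $\mathrm{MISE}(b_n)\sim M_n$, then*

$$b_n(x)\Big/\Big\{\frac{2A_nH(x)}{\mu_2\lambda(x)}\Big\}^{1/2}\longrightarrow1\quad\text{in Lebesgue measure on }(0,T). \tag{8}$$

*Proof.* As $A\to0$,

$$\Psi(A)\sim\frac{2p^2}{(p+1)(2p+1)}\,g(0)^{-1/p}A^{2+1/p}.$$

Minimising in (3) gives the second equivalence in (7). It also shows that $\Psi(A)+V/(n\sqrt A)\sim M_n$ holds exactly when $A\sim A_n$.

If $\mathrm{MISE}(b_n)\sim M_n$, then (6) forces $A\sim A_n$ and $\mathcal V(b_n)\sim V/(n\sqrt A)$. In (5), the limit superior of $\int_\Gamma q\,\omega(t)$ therefore tends to zero with $\eta$. Since $\Gamma$ grows as $\eta$ decreases, $t\to1$ in measure. This is (8).

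It remains to construct bandwidths that attain $M_n$. Most observations will receive a narrow bandwidth $h\beta(u)$. A small proportion, mostly near the origin, will receive a bandwidth close to $D$. The latter device acts as a reweighting, in the spirit of Hall and Turlach (1999). The successive bias corrections below follow the pattern of Jones, McKay and Hu (1994). Fix a small $\eta>0$.

*Step 1: the wide kernels.* Let $\varpi$ be a $C^\infty$ probability density supported in $[D-\eta,D]$, and put $W=\int K_b\,\varpi(b)\,db$. The function $W$ is smooth near $0$ by A.1. It is smooth elsewhere because $W(x)=\int_0^\infty K(z)\varpi(|x|/z)z^{-1}dz$ for $x\neq0$. Also $W\to K_D$ uniformly as $\eta\to0$. Define

$$\mathcal WF(x)=\int_0^{T_1}W(x-u)F(u)\,du,\qquad 0\le x\le T_1.$$

A random walk with step density $W$ leaves $[0,T_1]$ within a fixed number of steps with probability bounded below, uniformly in the starting point and in $\eta$. So $(I-\mathcal W)^{-1}=\sum_{j\ge0}\mathcal W^j$ is bounded on $L^\infty$, uniformly in $\eta$. Since $\mathcal W$ maps $L^\infty$ into $C^\infty[0,T_1]$, the operator $(I-\mathcal W)^{-1}=I+\mathcal W(I-\mathcal W)^{-1}$ preserves $\mathcal A$.

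*Step 2: the narrow bandwidths.* Let $\varphi$ be a probability density supported in $[0,1]$, smooth on $(0,\infty)$, and equal to a positive multiple of $t^p$ on $[0,1/2]$. Put $\varphi_\eta=\eta^{-1}\varphi(\cdot/\eta)$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,\eta]$ and $\chi=0$ beyond $2\eta$. Set

$$f=\varphi_\eta-(1-\chi)\mathcal W\varphi_\eta,\qquad U(x)=\int_0^x(x-t)f(t)\,dt,\qquad \rho_1=(I-\mathcal W)^{-1}f.$$

On $[0,\eta]$ we have $f=\varphi_\eta\ge0$. For $x\ge\eta$,
$$U'(x)\ge1-\int_0^{T_1}\mathcal W\varphi_\eta\ge\tfrac12-O(\eta)\ge\tfrac13.$$
Hence $U$ is a positive multiple of $x^{p+2}$ near $0$, and, with $c$ independent of $\eta$,

$$U(x)\ge c\,\eta^{-p-1}x^{p+2}\quad(x\le2\eta),\qquad U(x)\ge x/6\quad(x\ge2\eta). \tag{9}$$

Define $\beta=\{2U/(\mu_2\lambda)\}^{1/2}$. Then $\beta(x)/x$ belongs to $\mathcal A$ and is bounded away from zero.

With $s=\chi\mathcal W\varphi_\eta\ge0$ we have $\rho_1=\varphi_\eta+\sum_{j\ge0}\mathcal W^js$. The series is continuous on $[0,T_1]$. It is also positive there, because $s(0)>0$ and $W>0$ near $0$. Thus $\inf\rho_1>0$. Since $\|\mathcal Ws\|_\infty=O(\eta)$, we have $\rho_1(0)\to K_D(0)$ as $\eta\to0$.

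By (2), $U\to K_D(0)H$ pointwise as $\eta\to0$. By (9), $\int_0^{2\eta}\lambda^{3/2}U^{-1/2}=O(\eta^{(3p+1)/2})$, and dominated convergence applies on $[2\eta,T]$. Consequently

$$V_\eta:=R(K)\,\rho_1(0)^{1/2}\int_0^T\frac{\lambda}{y\beta}\ \longrightarrow\ V\qquad(\eta\to0). \tag{10}$$

*Step 3: the bias.* Now keep $\eta$ fixed, and define $h$ by $h^2\rho_1(0)=A_n$. Let $P_h$ and $L_j$ be the operators of Lemma A.4, and note that $L_1\lambda=U''=f$. Choose $J$ with $2J+1>2+1/p$. Define $\rho_2,\dots,\rho_J\in\mathcal A$ recursively by

$$(I-\mathcal W)\rho_j=L_j\lambda-\sum_{i=1}^{j-1}L_{j-i}\rho_i.$$

This identity also holds for $j=1$. Put $\bar\rho=\sum_{j=1}^Jh^{2j}\rho_j$, which is positive for large $n$. By Lemma A.4, the terms of order $h^2,\dots,h^{2J}$ cancel in

$$P_h(\lambda-\bar\rho)+\mathcal W\bar\rho=\lambda+O(h^{2J+1}),\qquad\text{uniformly on }(0,T]. \tag{11}$$

Let $\rho=\min(\bar\rho,\lambda)$. Consider the randomised rule that gives an observation at $u\le T_1$ a bandwidth drawn from $\varpi$ with probability $\rho(u)/\lambda(u)$, and the bandwidth $h\beta(u)$ otherwise. Observations beyond $T_1$ receive bandwidth $D$ and do not affect $[0,T]$. Averaged over the randomisation, $m_b$ becomes
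$$\bar m=P_h(\lambda-\rho)+\mathcal W\rho.$$
With $\tau=(\bar\rho-\lambda)_+$, equation (11) gives

$$\bar m-\lambda=P_h\tau-\mathcal W\tau+O(h^{2J+1}).$$

The function $\tau$ is supported in $(0,Ch^{2/p}]$, where $\bar\rho=\{1+o(1)\}A_n$ uniformly. So $\|\tau\|^2\sim\Psi(A_n)\asymp h^{4+2/p}$. Also $\|\mathcal W\tau\|_\infty\le C\int\tau=O(h^{2+2/p})$, and $\|P_h\tau\|\le\{1+O(h)\}\|\tau\|$ by Lemma A.4. Therefore

$$\|\bar m-\lambda\|^2\le\{1+o(1)\}\Psi(A_n). \tag{12}$$

*Step 4: the variance.* A wide kernel has $\|k_u\|^2=O(1)$. A narrow kernel has $\|k_u\|^2\le R(K)/\{h\beta(u)\}$, and contributes only if $u\le T+O(h)$. So the average $\bar{\mathcal V}$ of $\mathcal V(b)$ satisfies

$$\bar{\mathcal V}\le\{1+o(1)\}\frac{V_\eta}{n\sqrt{A_n}}. \tag{13}$$

*Step 5: removing the randomisation.* Write the rule as $B(u,\xi)$, where $B$ is Borel and $\xi$ is uniform on $[0,1]$. Divide $(0,T_1]$ into cells of length at most $n^{-2}$. Attach independent uniform variables $\xi_I$ to the cells $I$, and put $b(u)=B(u,\xi_I)$ for $u\in I$. Then $\mathbb E_\xi\mathcal V(b)=\bar{\mathcal V}$. By independence and the Cauchy–Schwarz inequality,

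$$\mathbb E_\xi\|m_b-\bar m\|^2\le\sum_I\Big(\int_I\lambda\Big)\,\mathbb E_\xi\int_I\|k_u\|^2\lambda(u)\,du\le Cn^{-1}\bar{\mathcal V}.$$

Since $\mathbb E_\xi m_b=\bar m$, (12) and (13) show that some realisation $b\in\mathcal B_D$ satisfies

$$\mathcal R(b)\le\{1+o(1)\}\Big\{\Psi(A_n)+\frac{V_\eta}{n\sqrt{A_n}}\Big\}. \tag{14}$$

Let $n\to\infty$ and then $\eta\to0$. By (10), Lemma A.1 and Theorem 2.1(i), this proves (7). □

**Remark 3.1.** The optimal law (8) is the square root law multiplied by $H(x)^{1/2}$, a factor of order $x^{1/2}$. It does not involve the censoring distribution except through the scalar $A_n$. Statement (8) is necessary for optimality, not sufficient: our construction also uses the sparse set of wide bandwidths.

**Remark 3.2.** The exponent $r$ does not depend on $D$, but $V\asymp D^{-1/2}$. The constant in (7) thus tends to zero as $D\to\infty$, when the conditions hold for every $D$. So some restriction on very large bandwidths, which in effect discard observations, is necessary.

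## 4. Adaptive estimation.

The argument for the bias uses no independence between the bandwidths and the data. It therefore applies to (1) with arbitrary positive random variables $b_1,\dots,b_n$. Fix $\eta\in(0,T)$ and define

$$S_n^2=\sum_i w_ib_i^2\,\mathrm I(\eta\le X_{(i)}\le T,\ b_i\le D),\qquad N_n=\sum_iw_i\,\mathrm I(X_{(i)}\le T,\ b_i>D).$$

**Theorem 4.1.** *Assume A.1 and A.2. Let $h\to0$ be nonrandom with $n^{1/4}h\to\infty$, and suppose that $\mathrm P(S_n\ge h)\to1$ and $N_n=o_p(h^2)$. Then for some $c>0$,*

$$\mathrm P\big\{\|\hat\lambda-\lambda\|^2\ge\Psi(ch^2)\big\}\to1.$$

*Under A.3, this lower bound has order $h^{4+2/p}$.*

*Proof.* Apply Lemma A.3 to the measure with mass $w_i$ at $(X_{(i)},b_i)$. Then $m=\hat\lambda$. Since $\sup_{[0,T]}|\Lambda_n-\Lambda|=O_p(n^{-1/2})$ (Andersen et al., 1993, Section IV.1), we have $\zeta=o_p(h^2)$.

On the event $\|\hat\lambda-\lambda\|^2<\Psi(ch^2)$, parts (b) and (c) of the lemma with $A=ch^2$ give $S_n^2\le C(ch^2+\zeta)$, where $C$ does not depend on $c$. If $c<1/(2C)$, this event has probability tending to zero. □

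**Remark 4.1.** Under A.3, Theorem 4.1 covers the unclipped ideal law $b=h_2\lambda^{-1/2}$, with $h$ a small multiple of $h_2$. Indeed $S_n^2/h_2^2\to T-\eta$ in probability, and $N_n=O_p(h_2^{2+2/p})$. It also covers the adaptive estimator of Bagkavos and Patil, with any pilot that is uniformly consistent on $[\eta,T]$, once the bandwidths are capped at a fixed level.

For their choice $h_2\asymp n^{-1/9}$, the integrated square error is at least $c\,n^{-(4p+2)/(9p)}$ with probability tending to one. This is of larger order than $n^{-8/9}$ precisely when $p>1/2$.

Suppose next that $b\in\mathcal B_D$ is computed from an independent pilot sample. Theorem 2.1 is uniform in $b$, so it holds conditionally on the pilot. The bound can again be reached.

**Theorem 4.2.** *Assume A.1–A.3. Let $\lambda^*$ and $\theta^*\ge0$ be independent of the sample, and suppose that, in $L^2[0,T_1]$,*
$$\lambda^*-\lambda=o_p(n^{-r/2}),\qquad \theta^*-\lambda/y=O_p(n^{-1/4}).$$
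*There is a rule $\hat b\in\mathcal B_D$, computed from $\lambda^*$ and $\theta^*$ without knowledge of $p$, whose conditional risk satisfies $\mathrm{MISE}(\hat b)/M_n\to1$ in probability.*

*Proof.* Put $\mathcal P_bF=\int_0^{T_1}k_uF(u)\,du$ and $\ell(b)=\sup_{u\le T_1}u/b(u)$. Let $\mathcal B'$ consist of those $b\in\mathcal B_D$ with $\ell(b)<\infty$ and
$$\mathcal P_b1\le C_0:=2+2T_1K(0)/D\quad\text{on }(0,T].$$
By the Cauchy–Schwarz inequality, $\mathcal P_b:L^2[0,T_1]\to L^2[0,T]$ then has norm at most $C_0^{1/2}$. Let $\hat b$ minimise over $\mathcal B'$, to within $1/n$, the criterion

$$\mathcal C(b)=\|\mathcal P_b\lambda^*-\lambda^*\|^2+\frac1n\int_{n^{-1/4}}^{T_1}\|k_u\|^2\theta^*(u)\,du+\frac{\ell(b)}{n\log n}.$$

A measurable choice exists. Indeed, $\mathcal C$ is a continuous function of the triple $(\mathcal P_b,\ u\mapsto\|k_u\|^2,\ \ell(b))$, which ranges over a separable metric space when the operators carry the strong topology. So a fixed countable subfamily of $\mathcal B'$ suffices.

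Uniformly on $\mathcal B'$, the square root of the first term of $\mathcal C$ differs from $\|m_b-\lambda\|$ by $o_p(M_n^{1/2})$. Since $\|k_u\|^2\le R(K)\ell(b)/u$, the second term differs from $\mathcal V(b)$ by at most

$$\frac{C\ell(b)}n\big\{n^{-p/4}+n^{1/8}O_p(n^{-1/4})\big\}=o_p(1)\,\frac{\ell(b)}{n\log n}.$$

For fixed $\eta$ and large $n$, the function $b$ in (14) belongs to $\mathcal B'$, because $P_h1=1+O(h)$ and its wide bandwidths exceed $D/2$. It has $\ell(b)=O(1/h)$, so its penalty is $o(M_n)$. Hence

$$\mathcal R(\hat b)\le\mathcal C(\hat b)+o_p(M_n)\le\mathcal R(b)+o_p(M_n).$$

Letting $\eta\to0$ in (14), and using Lemma A.1 and Theorem 2.1(i), completes the proof. □

**Remark 4.2.** Suitable pilots can be built from $n'=\lfloor n/\log n\rfloor$ reserved observations, whose loss does not affect (7). Let $G$ be a bounded kernel on $[0,1]$ of order $j>2+1/p$, put $\kappa=n'^{-1/(2j+1)}$, and set

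$$\lambda^*(x)=x^{-1}\int G_\kappa(\log x-\log u)\,d\Lambda_{n'}(u).$$

By A.3 its bias is $O(\kappa^jx^p)$ and its variance is $O\{x^{p-1}/(n'\kappa)\}$. Its integrated risk is therefore $O(n'^{-2j/(2j+1)})=o(n^{-r})$. One may take $\theta^*=\lambda^*_+/\max(y^*,n^{-1})$, where $y^*$ is the empirical version of $y$.

This pilot itself converges faster than $n^{-r}$. Thus (7) is a limitation of the form of the estimator, not of the information in the data.

## 5. Examples.

For the Epanechnikov kernel, $R(K)=3/5$, $\mu_2=1/5$ and

$$H(x)=\frac{4Dx}3-\frac{x^2}2+\frac{x^4}{12D^2}\quad(x\le D),\qquad H(x)=\frac{2Dx}3+\frac{D^2}4\quad(x\ge D).$$

The constant in (7) then requires only the single integral $Q$.

Weibull and gamma hazards with shape $\alpha>1$ satisfy A.3 with $p=\alpha-1$, so $r=(4\alpha-2)/(5\alpha-3)$. This is at least $8/9$ exactly when $\alpha\le3/2$.

| Distribution | $p$ | Order of the smallest MISE over $\mathcal B_D$ |
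|---|---|---|
| Weibull, shape $5/4$ | $1/4$ | $n^{-12/13}$ |
| Weibull, shape $3/2$ | $1/2$ | $n^{-8/9}$ |
| Rayleigh | $1$ | $n^{-6/7}$ |
| Weibull, shape $3$ | $2$ | $n^{-5/6}$ |
| $\chi^2_{12}$ | $5$ | $n^{-22/27}$ |

The $\chi^2_{12}$ hazard, extended by zero to negative times, has a bounded fourth derivative on $(-\infty,T_1]$. So the positive part of an ordinary fourth order kernel estimator has MISE $O(n^{-8/9})$. In this example it beats every ideal estimator with bandwidths in $\mathcal B_D$ by a power of $n$.

The lognormal hazard satisfies A.2 and vanishes at the origin faster than any power. Hence $\Psi(A)=A^{2+o(1)}$, and Theorem 2.1(i) gives $\inf_{\mathcal B_D}\mathrm{MISE}\ge n^{-4/5-o(1)}$. No bounded bandwidth function improves on the exponent of the fixed bandwidth estimator.

## 6. Conclusions.

When the hazard vanishes at the origin, the gain from a variable bandwidth is limited even on a finite interval. Under A.1–A.3, for bounded bandwidth functions that are nonrandom or based on an independent pilot, the best integrated risk is exactly (7). The maximal pointwise risk cannot be of smaller order than $n^{-4/5}$.

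Two questions remain. First, we have shown the bound $M_n$ to be attained only under A.3, and not for zeros of infinite order. Second, for bandwidths computed from the same sample, Theorem 4.1 bounds the error in terms of their size but does not give the rate $n^{-r}$, because the variance formula of Lemma A.1 need not hold for them.

## Appendix A. Lemmas.

**Lemma A.1** (Risk of an ideal estimator)**.** *Under A.1 and A.2, $\mathrm{MISE}(b)=\{1+o(1)\}\mathcal R(b)$ uniformly in $b\in\mathcal B_D$, the two sides being infinite together. For large $n$, $m_b\le2\,\mathbb E\tilde\lambda_n(\cdot|b)$ on $[0,T]$.*

*Proof.* If $\mathcal V(b)=\infty$, then positivity of the kernels gives
$$\mathbb E\|\tilde\lambda_n\|^2\ge n^{-1}\int_0^{T_1}\|k_u\|^2\lambda y\,du=\infty.$$
Otherwise we use the martingale representation of Ramlau-Hansen (1983). Let $Y(u)$ be the number at risk and $\mathcal M$ the compensated counting process of failures. On $[0,T]$ we have $\tilde\lambda_n=m_b+\Xi-\Xi'$, where

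$$\Xi=\int_0^{T_1}k_u\frac{\mathrm I\{Y(u)>0\}}{Y(u)}\,d\mathcal M(u),\qquad \Xi'=\int_0^{T_1}k_u\,\mathrm I\{Y(u)=0\}\lambda(u)\,du.$$

The term $\Xi$ is centred, and

$$\mathbb E\|\Xi\|^2=\int_0^{T_1}\|k_u\|^2\lambda(u)\,\mathbb E\frac{\mathrm I\{Y(u)>0\}}{Y(u)}\,du=\{1+o(1)\}\mathcal V(b),$$

because $Y(u)$ is binomial with success probability $y(u)\ge y(T_1)$. By the Cauchy–Schwarz inequality, $\mathbb E\|\Xi'\|^2\le Cn\{1-y(T_1)\}^n\mathcal V(b)$. This proves the first claim. The second follows from $\mathbb E\tilde\lambda_n=\int_0^{T_1}k_u\mathrm P\{Y(u)>0\}\lambda(u)\,du$. □

The next lemma measures the spreading of one kernel by the second primitive of $K_b(\cdot-u)$ minus a point mass at $u$. This is the one-dimensional potential familiar from the theory of convex order. For $x\ge0$ and $u,b>0$, put

$$S(x;u,b)=(x-u)_+-\int_0^x(x-t)K_b(t-u)\,dt,\qquad \Theta(x;u,b)=H(x)K_b(u)-S(x;u,b).$$

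**Lemma A.2** (Inequality for one observation)**.** *Assume A.1 and let $b\le D$.*

*(a) $\Theta\ge0$.*

*(b) If $b\le u$, then $\Theta(x;u,b)=\mathbb E(bZ-|x-u|)_+$. This is supported in $[u-b,u+b]$ and has integral $\mu_2b^2/2$.*

*(c) If $\eta\le u\le T$, then $\int_0^T\Theta\,dx\ge\frac12b^2\int_0^{\eta/D}z^2K(z)\,dz$.*

*Proof.* By symmetry, $\mathbb E(x-u-bZ)_+=(x-u)_++\mathbb E(bZ-|x-u|)_+$. Splitting the left side according to the sign of $u+bZ$ gives

$$S=x\,\mathrm P(bZ>u)+\mathbb E(bZ-u)_+-\mathbb E(bZ-|x-u|)_+. \tag{15}$$

If $b\le u$, the first two terms and $K_b(u)$ vanish, and (b) follows.

In general $|x-u|\le u+x$, so (15) yields

$$S\le x\,\mathrm P(bZ>u)+\int_0^x\mathrm P(bZ>u+t)\,dt.$$

Log-concavity gives $K(z+z')K(0)\le K(z)K(z')$ for $z,z'\ge0$. Take $z=u/b$ and integrate over $z'>t/b$. For $t\ge0$ we obtain

$$\mathrm P(bZ>u+t)\le\frac{K(u/b)}{K(0)}\,\mathrm P(bZ>t)\le\frac{K_b(u)}{K_D(0)}\,\mathrm P(DZ>t).$$

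By (2), $S\le H(x)K_b(u)$, which is (a).

For $x\le u$ we have $\Theta\ge\int_0^x(x-t)K_b(t-u)\,dt$. Integrating over $x\in[0,u]$ gives $\frac12b^2\int_0^{u/b}z^2K(z)\,dz$. With (a), this proves (c). □

**Lemma A.3** (Inequality for a mixture of kernels)**.** *Assume A.1 and A.2. Let $\pi$ be a finite measure on pairs $(u,b)\in(0,\infty)^2$ with first marginal $\nu$. Suppose that $m(t)=\int K_b(t-u)\,d\pi$ lies in $L^2[0,T]$. For $0<\delta<\eta<T$ put*

$$\zeta=\sup_{t\le T}|\nu(0,t]-\Lambda(t)|+\pi\{u\le T,\ b>D\},\qquad a=\inf_{0<t\le\delta}m(t),\qquad E=\|m-\lambda\|+\Lambda(\delta)+\zeta.$$

*(a) For $x\in[0,T]$, $\displaystyle\int_{u>\delta,\,b\le D}\Theta(x;u,b)\,d\pi\le aH(x)+CE$.*

*(b) $\displaystyle\int_{\eta\le u\le T,\,b\le D}b^2\,d\pi\le C_\eta\{aH(T)+E\}$.*

*Here $C$ depends only on $T$, and $C_\eta$ only on $\eta$, $T$, $K$ and an upper bound for $D$.*

*(c) Let $A>0$ be small, and take $\delta=\sup\{x\le T:\lambda(x)\le A\}$, which tends to zero with $A$. If $\|m-\lambda\|^2\le\Psi(A)$, then $a\le A$ and $E\le CA\sqrt\delta+\zeta$.*

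*Proof.* Let $\mathcal G=\{u>\delta,\ b\le D\}$. For $0<t\le\delta<u$ we have $|t-u|\le u$, so $K_b(t-u)\ge K_b(u)$ by unimodality. Hence $\int_{\mathcal G}K_b(u)\,d\pi\le a$.

By Fubini's theorem and an integration by parts,

$$\int S\,d\pi=\int_0^x(x-t)\{\nu(dt)-m(t)\,dt\}\ge-C(\|m-\lambda\|+\zeta).$$

Everywhere $S\le T\,\mathrm I(u\le T)$, and $\pi(\{u\le T\}\setminus\mathcal G)\le\Lambda(\delta)+\zeta$. Thus $\int_{\mathcal G}S\,d\pi\ge-CE$, and (a) follows from the definition of $\Theta$. Integrating (a) over $[0,T]$ and using Lemma A.2(a),(c) gives (b).

For small $A$, condition A.2 implies that $\delta>0$ and $\{x\le T:\lambda(x)\le A\}=[0,\delta]$. So $\Psi(A)=\int_0^\delta(A-\lambda)^2\le A^2\delta$ and $\Lambda(\delta)\le A\delta$, which gives the bound on $E$. If $a>A$, then $\|m-\lambda\|^2\ge\int_0^\delta(a-\lambda)^2>\Psi(A)$, a contradiction. □

The last lemma is the bias expansion of Hall (1990) and McKay (1993), made uniform down to the origin.

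**Lemma A.4** (Expansion for the narrow kernels)**.** *Assume A.1, and let $\beta(x)/x$ belong to $\mathcal A$ and be bounded below by a positive constant. Define*

$$P_hF(x)=\int_0^{T_1}K_{h\beta(u)}(x-u)F(u)\,du,\qquad L_jF=\frac{\mu_{2j}}{(2j)!}(\beta^{2j}F)^{(2j)}.$$

*Then $L_j$ preserves $\mathcal A$. For $F\in\mathcal A$ and each $J\ge0$, as $h\to0$,*

$$P_hF=F+\sum_{j=1}^Jh^{2j}L_jF+O(h^{2J+1})\quad\text{uniformly on }(0,T].$$

*Moreover, $P_h:L^2[0,T_1]\to L^2[0,T]$ has norm at most $1+O(h)$.*

*Proof.* If $F\in\mathcal A$, then $(x^jF)^{(j)}\in\mathcal A$. So $L_j$ preserves $\mathcal A$.

Since $\beta'$ is bounded, $u\mapsto u+t\beta(u)$ is increasing for small $|t|$, and its range contains $(0,T+D/2]$. Let $u_t$ be its inverse. The function $F_t=(F\circ u_t)\,u_t'$ is the density of the image of $F(u)\,du$ under this map, and

$$P_hF=\int K(z)F_{hz}\,dz. \tag{16}$$

As $u_t'=1+O(t)$, Minkowski's inequality gives the norm bound.

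For smooth $\psi$ with compact support in $(0,T+D/2)$, we have $\int\psi F_t=\int\psi(u+t\beta(u))F(u)\,du$. Differentiating in $t$ shows that

$$\partial_t^jF_t=(-\partial_x)^j(\beta^jF)_t. \tag{17}$$

In the coordinate $\sigma=\log u$, the map is $\sigma\mapsto\sigma+\log\{1+te^{-\sigma}\beta(e^\sigma)\}$. For small $|t|$, its derivative lies in $[1/2,2]$ and its higher derivatives are bounded uniformly in $t$. The same holds for its inverse.

Hence $x^{-j}(\beta^jF)_t(x)$ and all its $(x\,d/dx)$-derivatives are bounded on $(0,T]$, uniformly in small $t$. By (17), so is $\partial_t^jF_t$. Expand $F_{hz}$ in (16) by Taylor's theorem to order $2J$. The odd moments of $K$ vanish, and the stated expansion follows. □
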